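\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,mathtools,enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\rb}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\ED}{\mathcal E}
\newcommand{\Ln}{\mathcal L_n}
\newcommand{\Wl}{W_{\mathrm{lin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Condition}{Condition}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\title{A Logarithmic Barrier for Generalized Engression\\ and Other Fixed Sample-Based Proper Scores}
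\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the joint law of $k$ binary labels is learned by a generative model that is fitted with a proper score computed from its own draws. For generalized engression, which uses the energy score, we prove error bounds that do not grow with $k$. If the fitted law is Lipschitz in the covariates and scores as well as the truth on $n$ observations, the distribution of every average of the labels with bounded weights is recovered at the rate $1/\log n$. If both laws have a fixed latent dimension and $k$ exceeds a power of $\log n$, the whole joint law is recovered at this rate in Hamming--Wasserstein distance, up to a factor $(\log\log n)^2$. Our main result is that this worst-case rate cannot be improved by any proper score that is chosen in advance and is an expectation over a fixed number of draws. For $k\gtrsim\log^2 n$, every such score has a well-specified two-parameter model on which its exact minimizer has Wasserstein error of order at least $1/\log n$ and total-variation error at least $1/7$. The cause is an analyticity property that propriety forces on the score. For the energy score and $k\ge n^{20}$, the logarithmic rate also occurs in the ordinary latent class model. A score built from the data avoids the barrier: with a fixed latent dimension and no covariates, appending one estimated cluster label to the outcome gives accuracy $\delta$ once $n$ and $k$ exceed a power of $1/\delta$.
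\end{abstract}

\section{Introduction}\label{sec:intro}

A statistical model can be fitted without its likelihood. It is enough to be able to draw from the model and to have a proper scoring rule that is an expectation over a few draws. The energy score and the other kernel scores are of this kind \citep{gneiting2007}. A strictly proper score is minimized in expectation only by the true law, so the approach aims at the whole joint distribution of the outcome, whatever its dimension.

Engression \citep{shen2025} applies this idea to regression with a neural generator. The generalized engression models (GEMs) of \citet{shen2026} carry it to discrete and mixed outcomes. A GEM has the form
\begin{equation}\label{eq:gem}
Y=h\big(g(X,\varepsilon)+\sigma(X)\odot\eta\big),
\end{equation}
with a generator $g$, a link $h$ and a Gaussian perturbation $\eta$, and it is fitted by the energy score. One of its applications has $k=242$ binary labels and $600$ training observations. The theory of \citet{shen2026} shows that the model can represent the target, and leaves open how fast the fitted law converges to it.

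For such data the question must be asked with $2^k$ much larger than the sample size $n$. It must also be asked in a distance that has a meaning apart from the method. The existing bounds for multivariate engression \citep{huang2026,chen2026,hwang2026} are polynomial in $n$, but they measure the error by the divergence of an energy score. They do not say what a small divergence implies about the law when $k$ is large.

We first answer this question for binary labels. Under a Lipschitz condition in the covariates, a GEM that fits the sample as well as the truth recovers the distribution of every average of the labels with bounded weights at the rate $1/\log n$, with a constant that is free of $k$. Species richness is one such average. If the true and fitted laws have a fixed latent dimension, GEM is consistent for the whole joint law, uniformly in $k$. The rate is then $1/\log n$ up to a factor $(\log\log n)^2$, provided that $k$ exceeds a power of $\log n$ (Theorem~\ref{thm:upper}).

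A logarithmic rate invites the search for a better score. One could change the kernel, add terms that target dependence, or compare the observation with more draws at a time. The main result of this paper is that none of these choices improves the worst case. Take any proper score that is an expectation over $M$ draws and does not depend on the data. Then, for $k\gtrsim M^3(M+\log n)^2$, there are three laws of latent dimension one, the truth among them, such that the best-scoring mixture of the three has error at least of order
\[
\frac{1}{M^{3/2}(M+\log n)}
\]
and is at total-variation distance at least $1/7$ from the truth (Theorem~\ref{thm:lower}). For fixed $M$, this failure occurs at sample sizes as large as $e^{c\sqrt k}$. The estimation problem itself is easy: one sample mean solves it at the rate $n^{-1/2}$.

The obstruction is propriety. Because of the Gaussian perturbation in \eqref{eq:gem}, the expected score in a factor model with random loadings is a function of the latent correlations between the draws. We show that propriety makes this function analytic in each correlation, and hence jointly analytic, with bounds that do not depend on $k$ (Theorem~\ref{thm:analytic}). This holds for every link, including the identity link of engression. A bounded analytic function responds to a feature of width $1/r$ only by $e^{-cr}$, so the score turns an easy problem into one that behaves like deconvolution.

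Two further results describe the extent of the barrier. It is not confined to models designed against the score: when $k$ is a large power of $n$, the exact energy-score fit of an ordinary latent class model can keep only $O(\log n)$ classes of substantial weight, however many the truth has (Theorem~\ref{thm:classes}). But it does not apply to scores that depend on the data. Without covariates, appending one cluster label, estimated from a separate sample, gives polynomial rates with the same two-draw loss (Theorem~\ref{thm:fix}).

Section~\ref{sec:background} reviews earlier work and fixes the setting. Section~\ref{sec:upper} gives the guarantees for the energy score, Section~\ref{sec:barrier} the barrier, and Section~\ref{sec:fix} the data-dependent score. Section~\ref{sec:discussion} discusses the limitations. All proofs are in the appendix.

\section{Background}\label{sec:background}

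\subsection{Guarantees for score minimization}

\citet{huang2026} and \citet{chen2026} bound the excess energy score of neural engression under H\"older and compositional smoothness. \citet{chai2026} treat a scalar outcome and derive rates for several of its functionals. \citet{hwang2026} cover continuous and binary coordinates and allow their number to grow, with the error measured in a bounded energy distance. \citet{gerber2023} pass from the energy distance to total variation for smooth densities and Gaussian mixtures, with exponents or constants that depend on the dimension.

\subsection{Kernels in high dimension}

The weak response of the energy score to dependence motivated the variogram score of \citet{scheuerer2015}. \citet{yan2023} show that high-dimensional kernel tests detect differences of moments, of an order set by the sample size. \citet{domingo2021} separate particular fixed-kernel metrics from metrics with learned features, and \citet{arora2017} show that laws with small support can be close to the truth in a weak metric. These works concern specific families of discrepancies. Theorem~\ref{thm:lower} concerns the exact minimizer of an arbitrary proper score with finitely many draws. On a finite outcome space such scores are polynomials in the predictive law; see \citet{kimpara2023}.

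We use several classical ideas. \citet{schoenberg1942} proved that a continuous function of the inner product that is positive definite on spheres of every dimension is a power series with nonnegative coefficients. Theorem~\ref{thm:analytic} extends the resulting analyticity to any number of draws, without an invariance assumption. The passage from separate to joint analyticity is due to \citet{bernstein1912}; see also \citet{siciak1969}. Bounding a one-dimensional Wasserstein distance through moments is also standard \citep{kong2017}.

\subsection{Generalized engression with many labels}\label{sec:setting}

On $\rb^k$ we use the normalized inner product $\ip uv=k^{-1}\sum_ju_jv_j$ and its norm, so that every $y\in\{-1,+1\}^k$ is a unit vector. Tensors carry the induced Hilbert--Schmidt norm. The letters $c$ and $C$ denote positive constants that may change from line to line and are absolute unless stated otherwise.

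For $a\in[-1,1]^k$, let $P_a$ be the law of independent labels with mean vector $a$. For a distribution $\mu$ on $[-1,1]^k$, let $P_\mu=\int P_a\,\mu(da)$. With the sign link, the law of \eqref{eq:gem} given $X=x$ is such a mixture, with $a=2\Phi(g(x,\varepsilon)\oslash\sigma(x))-1$. Here $\Phi$ is the standard normal distribution function and $\oslash$ is the coordinate-wise quotient. We also allow means on the boundary of the cube, which are limits of GEMs.

The energy score of a law $Q$ at $y$ is $\mathrm{ES}(Q,y)=\E\|\hat Y-y\|-\frac12\E\|\hat Y-\hat Y'\|$, with $\hat Y,\hat Y'$ independent draws from $Q$. Its divergence is $\ED(P,Q)=\E_P\{\mathrm{ES}(Q,Y)-\mathrm{ES}(P,Y)\}$. Write
\[
\psi(x)=1-\sqrt{1-x}=\sum_{r\ge1}\gamma_rx^r,\qquad \gamma_r\ge\tfrac14r^{-3/2},\qquad\sum_{r\ge1}\gamma_r=1 .
\]
For $\|u\|\le1$, let $\phi(u)=(\sqrt{\gamma_r}\,u^{\otimes r})_{r\ge1}$, so that $\ip{\phi(u)}{\phi(v)}=\psi(\ip uv)$, and let $\phi(Q)=\E_Q\phi(Y)$. For laws on the unit sphere of any Euclidean space,
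\begin{equation}\label{eq:embed}
\sqrt2\,\mathrm{ES}(Q,y)=\|\phi(Q)-\phi(y)\|^2,\qquad \sqrt2\,\ED(P,Q)=\|\phi(P)-\phi(Q)\|^2 .
\end{equation}
In particular, for every $r\ge1$,
\begin{equation}\label{eq:moments}
\|\E_PY^{\otimes r}-\E_QY^{\otimes r}\|\le3r\sqrt{\ED(P,Q)} .
\end{equation}

We measure errors in two distances. The Hamming--Wasserstein distance is
\[
W(P,Q)=\inf\E\,\frac1k\sum_{j=1}^k|Y_j-Y_j'|,
\]
where the infimum is over couplings of $Y\sim P$ and $Y'\sim Q$. It is twice the fraction of labels that must be changed to turn one law into the other. The distance $\Wl(P,Q)$ is the largest, over $w\in[-1,1]^k$, of the Wasserstein distances $W_1$ between the laws of $\ip wY$ under $P$ and $Q$. Coupling the labels one at a time gives
\begin{equation}\label{eq:order}
\Wl(P_\mu,P_\nu)\le W(P_\mu,P_\nu)\le W_1(\mu,\nu),
\end{equation}
where the last distance refers to the norm $\|\cdot\|$.

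\section{Dimension-free guarantees for the energy score}\label{sec:upper}

The guarantee for $\Wl$ needs no structure in the outcome. The guarantee for $W$ needs a bound on the latent dimension.

\begin{Definition}[Latent dimension]
The class $\mathcal P(m,L)$ consists of the laws $P_\mu$ such that $\mu$ is carried by a set that has a $\delta$-net of at most $(L/\delta)^m$ points for every $\delta\in(0,1]$.
\end{Definition}

A GEM belongs to such a class when its noise lies in $[0,1]^m$ and $g\oslash\sigma$ is Lipschitz in the noise. Since the norm is normalized, a bound on the Lipschitz constant of each coordinate suffices.

\begin{Proposition}[From the score to the law]\label{prop:inverse}
Let $P$ and $Q$ be laws on $\{-1,+1\}^k$, let $\ED=\ED(P,Q)$, and let $\delta\in(0,\frac12]$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item We have $\Wl(P,Q)\le C\delta+e^{C/\delta}\sqrt\ED$ and $W(P,Q)\le Ce^k\sqrt\ED$.
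\item If $P,Q\in\mathcal P(m,L)$ and $\delta\ge k^{-1/(m+2)}$, then, with $C$ depending only on $(m,L)$,
\[
W(P,Q)\le C\delta+\exp\{C\delta^{-1}\log^2(1/\delta)\}\sqrt\ED .
\]
\end{enumerate}
\end{Proposition}

Now let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in[0,1]^d$ and $Y$ has conditional law $P^*_x$ given $X=x$. The empirical objective of GEM is $\Ln(Q)=n^{-1}\sum_i\mathrm{ES}(Q_{X_i},Y_i)$.

\begin{Condition}[Regular fit]\label{cond:fit}
The estimator $\hat Q$ satisfies:
\begin{enumerate}[itemsep=2pt]
\item $W(\hat Q_x,\hat Q_{x'})\le L|x-x'|$ for all $x,x'\in[0,1]^d$, almost surely.
\item $\E\{\Ln(\hat Q)-\Ln(P^*)\}\le n^{-\alpha}$ for a constant $\alpha>0$.
\end{enumerate}
\end{Condition}

The first part holds when $g\oslash\sigma$ is $L$-Lipschitz in $x$, with noise of any dimension. The second holds for the minimizer over any model that contains the truth. It also allows polynomially small approximation and optimization errors.

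\begin{Theorem}[Rate of GEM]\label{thm:upper}
Suppose that Condition~\ref{cond:fit} holds and $n\ge16$. Then, for every $k$,
\[
\E\,\Wl(P^*_X,\hat Q_X)\le\frac{C}{\log n}.
\]
If in addition $P^*_x$ and $\hat Q_x$ belong to $\mathcal P(m,L)$ for all $x$, then
\[
\E\,W(P^*_X,\hat Q_X)\le C\,\frac{(\log\log n)^2}{\log n}+\frac{C}{\max(k,\log n)^{1/(m+2)}} .
\]
The constants depend only on $d$, $L$, $\alpha$ and, in the second bound, $m$.
\end{Theorem}

Both bounds tend to zero uniformly in $k$. In the second, the first term dominates as soon as $k\ge(\log n)^{m+2}$. The number of possible patterns, $2^k$, plays no part.

\section{The logarithmic barrier}\label{sec:barrier}

We now show that the logarithm cannot be removed by a fixed choice of score. Covariates are not needed for this and are omitted from here on.

\subsection{Proper scores are analytic}

\begin{Definition}[Sample-based score]
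Let $M\ge2$. An \emph{$M$-draw score} on an outcome space $\Y$ has the form
\[
S(Q,y)=\E\,s(y,\hat Y_1,\dots,\hat Y_M),\qquad \hat Y_1,\dots,\hat Y_M\sim Q\text{ independent},
\]
with $s$ real-valued and measurable. It is \emph{proper} if $D(P,Q)=\E_P\{S(Q,Y)-S(P,Y)\}\ge0$ for all laws $P$ and $Q$ under which $s$ is integrable.
\end{Definition}

Every kernel score is a two-draw score, and so are the variogram score and sums of kernel scores over coordinates, patches or scales. Averaging a kernel score over the distinct pairs of a larger ensemble does not increase $M$. We work with the exact expectation over the draws, so simulation error plays no part below.

Let $V$ be a $k\times2$ matrix of independent standard Gaussian loadings, and let $e(t)=(\cos t,\sin t)^\top$. Given $V$, let $P^V_t$ be the law of
\[
h\big(Ve(t)+\eta\big),\qquad\eta\sim\mathcal N(0,I_k).
\]
For a distribution $\pi$ on the circle, $P^V_\pi=\int P^V_t\,\pi(dt)$ is a GEM with one latent variable $t$. Let $K$ be the symmetrization of $s$ in its $M+1$ arguments, and write $K(R_0,\dots,R_M)$ for its integral against $R_0\otimes\dots\otimes R_M$.

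\begin{Theorem}[Analyticity]\label{thm:analytic}
Let $h:\rb^k\to\Y$ be any measurable link and $S$ a proper $M$-draw score. Suppose that $|s(y_0,\dots,y_M)|\le\sum_ib(y_i)$, where $\E\,b(h(Z))\le1$ for $Z\sim\mathcal N(0,2I_k)$. Put $\tau=M^{-3/2}/64$. Then, for all $t_1,\dots,t_M$, the function
\[
t\mapsto\E_V\,K(P^V_t,P^V_{t_1},\dots,P^V_{t_M})
\]
extends holomorphically to the strip $|\operatorname{Im}t|<\tau$, where it is bounded by $e^{CM}$. Consequently, if $\pi$ and $\pi'$ have the same Fourier coefficients of all orders less than $r$, then
\[
\E_V\,D(P^V_\pi,P^V_{\pi'})\le e^{CM-\tau r}.
\]
\end{Theorem}

The bound on $s$ sets the scale of the score. It holds whenever $|s|\le1$, and for the energy score with the identity link after division by $\sqrt2$.

Propriety cannot be dropped. Under the sign link and for large $k$, the inner product of two draws nearly determines $\cos(t-t')$. A bounded function of two draws can therefore approximate $\cos r(t-t')$ for any fixed $r$. Thus two draws contain the fine structure of $\pi$, but a proper score can give it only exponentially small weight.

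The proof conditions on all draws but two. Concavity of $P\mapsto\E_PS(P,Y)$ then expresses $K$ through positive definite kernels in the remaining two draws, and Mehler's formula gives a power series in their partial correlation. This yields analyticity in one correlation at a time, and Bernstein's argument combines the correlations.

\subsection{A lower bound for every score}

A small divergence does not by itself make the minimizer inaccurate, because the sampling noise in the same direction may be small too. The next theorem shows that the exact minimizer does fail. It needs no bound on the score, which may depend on $n$ and $k$.

\begin{Theorem}[Logarithmic barrier]\label{thm:lower}
There are absolute constants $c$, $C$ and $L_0$ with the following property. Let $n\ge C$, $\ell=M^{3/2}(M+\log n)$ and $k\ge C\ell^2$. Let $S$ be any proper $M$-draw score on $\{-1,+1\}^k$ whose divergence is not identically zero. Then there are three laws $P^*,Q_+,Q_-$, all of whose mixtures lie in $\mathcal P(1,L_0)$, such that the following holds for $n$ independent observations from $P^*$. With probability at least $1-C/\sqrt n$, every minimizer $\hat Q$ of $\sum_iS(Q,Y_i)$ over the mixtures of the three laws satisfies
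\[
W(P^*,\hat Q)\ge\Wl(P^*,\hat Q)\ge\frac c\ell,\qquad\mathrm{TV}(P^*,\hat Q)\ge\frac17 .
\]
On the same model there is an estimator with expected total-variation error at most $C/\sqrt n$.
\end{Theorem}

For fixed $M$, this matches Theorem~\ref{thm:upper} up to a constant in $\Wl$. In $W$ it matches up to a factor $(\log\log n)^2$ when $k\ge C\log^3n$. In the worst case over models, the energy score is therefore rate-optimal in $\Wl$ among fixed proper scores with a bounded number of draws.

The laws $Q_\pm$ differ from $P^*$ in two ways. The latent distribution is changed on a fine scale, which is plain in the data but almost invisible to the score. In addition, a very small mass is moved between two patterns that the score does see. Sampling noise favors one direction of this second change, and it outweighs the first.

\subsection{Latent class models}

The model in Theorem~\ref{thm:lower} depends on the score. For the energy score the same rate appears in a standard model. Let $\mathcal M_R$ be the set of all laws $P_\nu$ where $\nu$ has at most $R$ atoms, with arbitrary weights and locations. This is the latent class model, and it is the closure of the GEMs whose generator takes at most $R$ values. Let $P^*\in\mathcal M_R$ have $R$ equally likely classes with means
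\begin{equation}\label{eq:ring}
a_j(t)=\tfrac12\cos(t-2\pi j/k),\qquad t\in\{2\pi l/R:l=1,\dots,R\}.
\end{equation}

\begin{Theorem}[Collapse of latent classes]\label{thm:classes}
There are absolute constants $c$, $C$ and $C_1$ with the following property. Let $C\log n\le R\le n/10$ and $k\ge n^{20}$. With probability at least $1-C/n$, every $\hat Q\in\mathcal M_R$ whose empirical energy score is within $n^{-2}$ of the minimum over $\mathcal M_R$ has at most $C_1\log n$ classes of weight greater than $5/n$, and satisfies $\Wl(P^*,\hat Q)\ge c/\log n$.
\end{Theorem}

The reason is a competition for classes. A class spent on one observation lowers the empirical score by an amount of order $n^{-2}$. Once about $\log n$ classes describe the circle, a further one placed there gains less than that.

\section{A data-dependent score with a polynomial rate}\label{sec:fix}

The barrier arises because the score is chosen before the loadings are known. Learning the kernel is a familiar remedy in practice, usually through an adversary \citep{li2017}. Here one preprocessing step is enough.

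Take three independent samples from $P^*$, of sizes $n$, $J$ and $n$. From the first, compute the projection $\hat\Pi$ onto the $J$ leading eigenvectors of $n^{-1}\sum_iY_i\otimes Y_i$. Apply $\hat\Pi$ to the second sample to obtain centers $z_1,\dots,z_J$, and let $\iota(y)$ be the index of the center nearest to $y$. On the third sample, fit the model by the kernel score with
\begin{equation}\label{eq:kappa}
\kappa(y,y')=\Big(\tfrac12\|y-y'\|^2+\mathbf 1\{\iota(y)\ne\iota(y')\}\Big)^{1/2}.
\end{equation}
This is the energy score of the outcome extended by the categorical coordinate $\iota(y)$. Given the first two samples it is a strictly proper two-draw score, so the fitting algorithm of \citet{shen2026} applies to it.

Let $\mathcal M(N,\delta)$ be the set of laws $P_\mu$ such that $\mu$ is carried by $N$ balls of radius $\delta$.

\begin{Theorem}[Polynomial rate]\label{thm:fix}
Let $\delta\in(0,1]$, $J=\lceil N/\delta^2\rceil$ and $\min(n,k)\ge J/\delta^4$. Suppose that $P^*\in\mathcal M(N,\delta)$. Let $\hat Q\in\mathcal M(N,\delta)$ be any estimator whose empirical score for the kernel \eqref{eq:kappa} is at most that of $P^*$. Then $\E\,W(P^*,\hat Q)\le C\delta$.
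\end{Theorem}

For well-specified models inside $\mathcal P(m,L)$, this gives the rate $\min(n,k)^{-1/(m+6)}$. With one latent dimension, accuracy $\delta$ is thus reached when $n$ and $k$ are of order $\delta^{-7}$. With the same $k$, a fixed score with a fixed number of draws needs $e^{c/\delta}$ observations in the worst case, with $c$ depending on $M$. In the setting of Theorem~\ref{thm:classes}, the error falls from at least $c/\log n$ to at most $C(R/n)^{1/6}$.

\section{Discussion}\label{sec:discussion}

For outcomes with many binary labels, and under the conditions stated above, the results are as follows.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item GEM has guarantees that do not deteriorate with the number of labels.
\item Its worst-case rate is logarithmic, and a fixed proper score with a bounded number of draws cannot improve it.
\item A kernel estimated from the data gives polynomial rates.
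\end{enumerate}
The lower bounds do not conflict with the good empirical performance of GEM. By \eqref{eq:moments} and the proof of Theorem~\ref{thm:upper}, each fixed moment of a weighted average, such as the mean or the variance of richness, is estimated at a polynomial rate. What is learned slowly is the fine shape of the distribution.

The results have several limitations. They concern estimators with a small empirical score, and do not show that gradient descent finds one. Theorem~\ref{thm:analytic} holds for every link, but the rates are proved for binary labels only. Theorem~\ref{thm:lower} is a worst-case statement over models. It does not cover the logarithmic score, which is not an expectation over finitely many draws. Theorem~\ref{thm:classes} needs far more labels than observations, and Theorem~\ref{thm:fix} has no covariates. We have not optimized the exponents in these two theorems or the dependence on $M$, and we do not know whether the factor $(\log\log n)^2$ in Theorem~\ref{thm:upper} is needed.

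\appendix

\section{Proofs}

We use one fact repeatedly. If $Y\sim P_a$ and $\xi=Y-a$, then $\E\ip\xi u^2\le\|u\|^2/k$ for every $u$.

\subsection{Proof of Proposition~\ref{prop:inverse}}

\step{Part (i).} Let $f$ be $1$-Lipschitz on $[-1,1]$ with $f(0)=0$. By Jackson's theorem, a polynomial of degree $q=\lceil1/\delta\rceil$ approximates $f$ uniformly within $C\delta$. Its Chebyshev coefficients are bounded, so its monomial coefficients have absolute sum at most $C3^q$. Apply \eqref{eq:moments} to each power $\ip wY^r$. This gives the first bound.

For $T\subseteq\{1,\dots,k\}$, let $\Delta_T$ be the difference of the means of $\prod_{j\in T}Y_j$ under $P$ and $Q$. The square of the left side of \eqref{eq:moments} is at least $r!\,k^{-r}\sum_{|T|=r}\Delta_T^2$, and $k^r/r!\le e^k$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
W(P,Q)^2\le\Big(\sum_y|P(y)-Q(y)|\Big)^2\le\sum_T\Delta_T^2\le9k^3e^k\ED ,
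\]
which gives the second bound.

\step{Part (ii), Step 1: projection.} Constants now depend on $(m,L)$. Since $W\le2$, we may assume that $\delta$ is below such a constant. Write $P=P_\mu$ and $Q=P_\nu$. Let $A$ be the union of the sets that carry $\mu$ and $\nu$. Take a $\delta$-net of $A$ with $N\le2(L/\delta)^m$ points, and let $\bar a$ be the net point nearest to $a$.

Let $p=\lceil C\log(1/\delta)\rceil$. Let $G:\rb^k\to\rb^p$ be the orthogonal projection onto the span of the net, followed by a matrix with independent $\mathcal N(0,1/p)$ entries in an orthonormal basis. Write $|\cdot|$ for the usual norm of $\rb^p$. With positive probability, $|G(u-u')|\ge\frac12\|u-u'\|$ for all net points $u,u'$, and
\[
\sup_{a\in A}|Ga|\le C,\qquad\int|G(a-\bar a)|\,d(\mu+\nu)\le C\delta,\qquad\|G\|_{\mathrm{HS}}^2\le CN .
\]
The statement on the net is the Johnson--Lindenstrauss lemma. The other three follow from Markov's inequality. For the supremum, the expectation is at most $1+p^{-1/2}w(A)$ by Chevet's inequality, and the Gaussian width $w(A)$ is at most $C$ by Dudley's inequality \citep[see][]{vershynin2018}. Fix such a $G$.

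\step{Step 2: label noise.} For $Y\sim P_a$, the vector $G(Y-a)$ is a sum of independent centered terms whose squared norms sum to at most $4\|G\|^2_{\mathrm{HS}}/k\le C\delta^2$. Symmetrization and the Khintchine--Kahane inequality give $(\E|G(Y-a)|^q)^{1/q}\le C\delta\sqrt q$ for $q\ge1$. Let $U$ and $U'$ be distributed as $GY$ under $P$ and $Q$. By \eqref{eq:order} and Step~1,
\[
W(P,Q)\le C\delta+2W_1(U,U'),\qquad \E|U|^q+\E|U'|^q\le C^q\quad\text{for }1\le q\le\delta^{-2}.
\]

\step{Step 3: smoothing.} Let $\Omega=p/\delta$ and $q=\lceil C'\Omega\rceil$ with $C'$ large. For small $\delta$ we have $q\le\delta^{-2}$. For $|\omega|\le\Omega$, Taylor's formula and \eqref{eq:moments} give
\[
|\E e^{i\omega^\top U}-\E e^{i\omega^\top U'}|\le\sum_{1\le r<q}\frac{(\Omega\|G\|_{\mathrm{HS}})^r}{r!}3r\sqrt\ED+\frac{(C\Omega)^q}{q!}\le\delta^{-Cq}\sqrt\ED+e^{-q}=:\beta .
\]
Let $\zeta\in\rb^p$ have independent coordinates from a fixed symmetric law with finite variance whose characteristic function vanishes outside $[-1,1]$. Add $\delta\zeta/\sqrt p$ to $U$ and to $U'$. This changes $W_1$ by at most $C\delta$. The resulting characteristic functions vanish for $|\omega|>\Omega$, so the two densities differ by at most $\Omega^p\beta$ everywhere.

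Integrate a $1$-Lipschitz $f$ with $f(0)=0$ against their difference. The ball of radius $1/\delta$ contributes at most $\delta^{-Cp}\beta$. Its complement contributes at most $C\delta$, because the second moments are bounded. Since $\delta^{-Cp}e^{-q}\le\delta$ for small $\delta$, we obtain $W_1(U,U')\le C\delta+\delta^{-Cq}\sqrt\ED$. This proves (ii).

\subsection{Proof of Theorem~\ref{thm:upper}}

For label vectors, $\|\phi(y)-\phi(y')\|^4=4k^{-1}\sum_j|y_j-y_j'|$. Hence $\|\phi(Q)-\phi(Q')\|\le\sqrt2\,W(Q,Q')^{1/4}$. Divide $[0,1]^d$ into $q^d$ equal cubes $B$. If $x\mapsto Q_x$ is $L$-Lipschitz in $W$, replacing it by its value at the center of each cube changes the score by at most $Cq^{-1/4}$.

Let $\mathcal L$ be the population objective and $\mathbb G$ the empirical minus the true law of $(X,Y)$. By \eqref{eq:embed}, every $Q$ that is constant on the cubes satisfies
\[
|\Ln(Q)-\mathcal L(Q)|\le\sum_B\big(|\mathbb G\,\mathbf 1_B(X)|+2\|\mathbb G\,\mathbf 1_B(X)\phi(Y)\|\big).
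\]
The right side does not involve $Q$, and its mean is at most $3\sum_B\{\mathbb P(X\in B)/n\}^{1/2}\le3(q^d/n)^{1/2}$. Choose $q=\lceil n^{2/(2d+1)}\rceil$. Condition~\ref{cond:fit} gives
\[
\E\,\ED(P^*_X,\hat Q_X)=\E\,\mathcal L(\hat Q)-\mathcal L(P^*)\le n^{-\alpha}+Cn^{-1/(4d+2)} .
\]

Now apply Proposition~\ref{prop:inverse} at each $x$ and use Jensen's inequality. For $\Wl$, take $\delta=C/\log n$ with $C$ large. For $W$ and $k\le c\log n$ with $c$ small, the second bound of part (i) is polynomially small in $n$. For larger $k$, use part (ii) with $\delta=\max\{C(\log\log n)^2/\log n,\,k^{-1/(m+2)}\}$. Whenever the chosen $\delta$ exceeds $\frac12$, the claim follows from $W\le2$.

\subsection{Proof of Theorem~\ref{thm:analytic}}

Let $H(P)=\E_PS(P,Y)=K(P,\dots,P)$. Its second derivative at $Q$ is the bilinear form
\[
H''_Q(\xi,\xi')=M(M+1)K(\xi,\xi',Q,\dots,Q).
\]
By propriety, $H$ is an infimum of linear functions of $P$, and so it is concave. Hence
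\begin{equation}\label{eq:concave}
K(\xi,\xi,Q,\dots,Q)\le0
\end{equation}
for every finitely supported law $Q$ and every finitely supported signed measure $\xi$ of total mass zero. This is immediate if $Q$ charges the support of $\xi$, and follows in general by continuity.

We also use polarization. For a symmetric $p$-linear form $B$ and laws $R_1,\dots,R_p$,
\begin{equation}\label{eq:polar}
B(R_1,\dots,R_p)=\sum_{\emptyset\ne I\subseteq\{1,\dots,p\}}\frac{(-1)^{p-|I|}|I|^p}{p!}\,B(R_I,\dots,R_I),\qquad R_I=\frac1{|I|}\sum_{i\in I}R_i .
\end{equation}
The coefficients have absolute sum at most $(2e)^p$.

Finally, $P\mapsto D(P,Q)$ is minimized at $Q$. The first-order condition gives
\begin{equation}\label{eq:savage}
S(Q,y)=H(Q)+H'_Q(\delta_y-Q)
\end{equation}
for finitely supported $Q$ that charge $y$, and by continuity for all finitely supported $Q$. Both sides are integrals of symmetric functions against $Q^{\otimes(M+1)}$, and by \eqref{eq:polar} these functions coincide. So \eqref{eq:savage} holds whenever $b$ is $Q$-integrable, and Taylor's formula gives
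\begin{equation}\label{eq:bregman}
D(P,Q)=-\int_0^1(1-u)\,H''_{Q+u(P-Q)}(P-Q,P-Q)\,du .
\end{equation}

The first lemma is a quantitative form of Bernstein's theorem on separately analytic functions.

\begin{Lemma}\label{lem:cross}
Let $F$ be a measurable function on $[-1,1]^M$. Suppose that, as a function of any one variable with the others fixed in $[-1,1]$, it extends holomorphically to the disc $|z|<2$ and is bounded there by $A$. Then $F$ extends holomorphically to the polydisc $\max_l|z_l|<1/(8M)$ and is bounded there by $C3^MA$.
\end{Lemma}

\begin{proof}
For $J\ge1$, let $T$ be the de la Vall\'ee Poussin operator of order $J$ on $[-1,1]$. It has norm at most $3$ in the supremum norm, fixes polynomials of degree at most $J$, and returns polynomials of degree less than $2J$ \citep{devore1993}. Let $T_l$ act on variable $l$. In that variable, the Taylor polynomial of degree $J$ approximates $F$ within $A2^{-J}$, so $\|F-T_lF\|_\infty\le4A2^{-J}$. For $F_J=T_1\cdots T_MF$ it follows that
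\[
\|F-F_J\|_\infty\le\sum_{l=1}^M\|T_1\cdots T_{l-1}(F-T_lF)\|_\infty\le2\cdot3^MA2^{-J}.
\]
By Bernstein's inequality, a polynomial of degree $q$ that is bounded by $1$ on $[-1,1]$ is at most $(|z|+\sqrt{1+|z|^2})^q\le e^{q|z|}$ in modulus at $z\in\mathbb C$. Apply this in each variable. On the polydisc we get $|F_1|\le C3^MA$ and $|F_{J+1}-F_J|\le3^{M+1}A2^{-J}e^{(J+1)/4}$. These bounds are summable, so $F_J$ converges uniformly there to the required extension.
\end{proof}

\begin{Lemma}\label{lem:strip}
Let $K$ be a symmetric measurable function on $\Y^{M+1}$ that satisfies \eqref{eq:concave} and $|K|\le\sum_ib(y_i)$. Let $h_0,\dots,h_M:\rb^k\to\Y$ be measurable, with $\E\,b(h_i(Z))\le1$ for $Z\sim\mathcal N(0,2I_k)$. Let $Z_i=Ve(t_i)+\eta_i$, where the $\eta_i$ are independent standard Gaussian vectors, independent of $V$. Then
\[
\varphi(t_0)=\E\,K\big(h_0(Z_0),\dots,h_M(Z_M)\big)
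\]
extends holomorphically to $|\operatorname{Im}t_0|<\tau$ and is bounded there by $e^{CM}$.
\end{Lemma}

\begin{proof}
\textit{Step 1: latent covariances as variables.} The vectors $(Z_{0j},\dots,Z_{Mj})$, $j=1,\dots,k$, are independent centered Gaussian vectors with covariance $\Sigma_{il}=\cos(t_i-t_l)+\mathbf 1\{i=l\}$, and $\Sigma\succeq I$. For $x\in\rb^M$, let $\Sigma(x)$ be this matrix with $\Sigma_{0l}=\Sigma_{l0}$ replaced by $x_l$, for $l=1,\dots,M$. When $\Sigma(x)$ is positive definite, let $F(x)$ be the expectation of $K(Y_0,\dots,Y_M)$ under this covariance, where $Y_i=h_i(Z_i)$. Each $Z_i$ still has law $\mathcal N(0,2I_k)$. We have $\varphi(t)=F(x(t))$, with $x_l(t)=\cos(t-t_l)$.

Fix a real $t_0$, and put $x^0=x(t_0)$ and $\beta=1/(4\sqrt M)$. The matrix $\Sigma(x)$ is positive definite whenever $|x-x^0|<1$. In particular, this holds if one coordinate of $x-x^0$ is at most $2\beta$ in absolute value and the others are at most $\beta$.

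\step{Step 2: conditioning.} Fix $l$, and fix $x_i\in[x_i^0-\beta,x_i^0+\beta]$ for $i\ne l$. Condition on $\mathcal F=(Z_i)_{i\ne0,l}$. Then
\[
Z_0=m_0+s_0G,\qquad Z_l=m_l+s_lG',
\]
where $G$ and $G'$ are standard Gaussian vectors with coordinate-wise correlation $\rho$. The law of $\mathcal F$, the conditional means $m_0,m_l$ and the positive numbers $s_0,s_l$ do not depend on $x_l$. The partial correlation $\rho$ is a nonconstant affine function of $x_l$, and $|\rho|<1$ exactly when $\Sigma(x)$ is positive definite. By Step~1, the complex disc $|\rho|<1$ contains the disc $|x_l-x_l^0|<2\beta$.

By \eqref{eq:polar}, $K(\cdot,\cdot,(Y_i)_{i\ne0,l})$ is a linear combination of kernels $\Gamma=-K(\cdot,\cdot,U,\dots,U)$, with coefficients of absolute sum at most $(2e)^{M-1}$. Here $U$ is the empirical law of a subset of $(Y_i)_{i\ne0,l}$.

\step{Step 3: analyticity in one covariance.} Fix $y_*$ with $b(y_*)\le1$. By \eqref{eq:concave}, the kernel
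\[
\Gamma_0(y,y')=\Gamma(y,y')-\Gamma(y,y_*)-\Gamma(y_*,y')+\Gamma(y_*,y_*)
\]
is positive semidefinite. Write it as $\ip{f(y)}{f(y')}$ in its reproducing kernel Hilbert space. Let $\mathrm{He}_\alpha$, $\alpha\in\mathbb N^k$, be the orthonormal Hermite polynomials, and define the weak integrals
\[
f_\alpha=\E\{\mathrm{He}_\alpha(G)f(Y_0)\mid\mathcal F\},\qquad f'_\alpha=\E\{\mathrm{He}_\alpha(G')f(Y_l)\mid\mathcal F\}.
\]
They do not depend on $\rho$. Mehler's expansion of the density of $(G,G')$ gives
\[
\E\{\Gamma_0(Y_0,Y_l)\mid\mathcal F\}=\sum_\alpha\rho^{|\alpha|}\ip{f_\alpha}{f'_\alpha}.
\]
By Bessel's inequality,
\[
\E\sum_\alpha|\ip{f_\alpha}{f'_\alpha}|\le\tfrac12\E\,\Gamma_0(Y_0,Y_0)+\tfrac12\E\,\Gamma_0(Y_l,Y_l)\le4(M+1).
\]
The three terms of $\Gamma-\Gamma_0$ have expectations that do not depend on $\rho$, and each is at most $M+1$ in absolute value. Hence $F$ is a power series in $\rho$ whose coefficients have absolute sum at most $7(M+1)(2e)^{M-1}$. As a function of $x_l$, it is therefore holomorphic and bounded by $e^{CM}$ on $|x_l-x_l^0|<2\beta$.

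\step{Step 4: joint analyticity.} By Lemma~\ref{lem:cross}, applied to $z\mapsto F(x^0+\beta z)$, the function $F$ extends to the polydisc of radius $\beta/(8M)=2\tau$ around $x^0$, with bound $e^{CM}$. For complex $t$ with $|t-t_0|<\tau$, we have $|x_l(t)-x_l^0|<2\tau$. So $\varphi$ extends to the disc of radius $\tau$ around every real $t_0$. These extensions agree on the real line, and hence wherever they overlap.
\end{proof}

Taking all $h_i=h$ gives the first claim of Theorem~\ref{thm:analytic}. For the second, let $\Delta=P^V_{\pi'}-P^V_\pi$. Shifting the contour shows that the $j$th Fourier coefficient of the periodic function $\varphi$ is at most $e^{CM-\tau|j|}$. The terms with $|j|<r$ integrate to zero against $\pi'-\pi$. Summing the others and integrating over $t_1,\dots,t_M$ gives
\begin{equation}\label{eq:key}
|\E_V\,K(\Delta,R_1,\dots,R_M)|\le e^{CM-\tau r}.
\end{equation}
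Here each $R_l$ may be any mixture, with weights that do not depend on $V$, of laws $P^V_t$ and of point masses $\delta_y$ with $b(y)\le1$. A point mass corresponds to a constant map $h_l$ in Lemma~\ref{lem:strip}. Since $\Delta$ is the difference of two such mixtures, \eqref{eq:key} and \eqref{eq:bregman} give the bound on $\E_VD$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\step{Step 1: normalization.} Subtracting $S(\delta_y,y)$ from $S(Q,y)$ changes neither the divergence nor the minimizers. After this, $H$ vanishes at point masses, so $H\ge0$ by concavity. Let $B=\max_{y,y'}D(\delta_y,\delta_{y'})$, attained at $(y_0,y_1)$. By propriety, $H(P)\le\E_PS(\delta_{y_1},Y)\le B$ for all $P$. If $B=0$, then $H$ and $D$ vanish, which is excluded. We rescale so that $B=1$.

By \eqref{eq:polar}, $|K|\le(2e)^{M+1}$. So the derivatives of $H$ of order at most three, along differences of laws, are bounded by $e^{CM}$. Moreover, \eqref{eq:key} holds for all point masses, by Lemma~\ref{lem:strip} applied to $K/(2e)^{M+1}$ with $b\equiv1$.

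\step{Step 2: choice of the loadings.} Let $h$ be the sign link and $r=\lceil C_2\ell\rceil$, with $C_2$ fixed in Step~4. Let $\pi$ be uniform on the circle and $\pi'$ uniform on $r$ equally spaced points. Their Fourier coefficients agree at orders less than $r$. Let $\mathcal H$ be the convex hull of the four laws $\delta_{y_0},\delta_{y_1},P^V_\pi,P^V_{\pi'}$.

For a mixture $U$ of these laws with fixed weights, $K(\Delta,\Delta,U,\dots,U)$ is nonpositive by \eqref{eq:concave}. So \eqref{eq:key} bounds the mean of its absolute value. By \eqref{eq:polar}, a bound of the same form holds for $\E_V|K(\Delta,\Delta,R_2,\dots,R_M)|$ when each $R_l$ is one of the four laws. Summing over the $4^{M-1}$ choices and using Markov's inequality, we find that with probability at least $0.9$,
\begin{equation}\label{eq:flat}
\sup_{Q\in\mathcal H}|H''_Q(\Delta,\Delta)|\le e^{CM-\tau r}.
\end{equation}

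With probability at least $0.9$, we also have $k^{-1}\sum_{j,l}V_{jl}^2\le20$. The curve $t\mapsto2\Phi(Ve(t))-1$ then has bounded length, and $\mathcal H\subseteq\mathcal P(1,L_0)$ for an absolute $L_0$.

Next let $w_j=\sign(V_{j1})$. Given $t$, and jointly over $V$ and $Y$, the products $w_jY_j$ are independent signs with mean $m(t)=(2/\pi)\arcsin(\cos t/\sqrt2)$. For uniform $t$, the law of $m(t)$ is absolutely continuous. So there is $c_0>0$ such that it gives mass at most $0.005$ to every set of length at most $6c_0$. Let $u=c_0/r$, and let $T$ be the set of values of $m$ on the support of $\pi'$. Since $k\ge C\ell^2$, Chebyshev's inequality gives $\mathbb P(|\ip wY-m(t)|>u)\le0.005$. The two probabilities
\[
P^V_{\pi'}\{\dist(\ip wY,T)>u\},\qquad P^V_\pi\{\dist(\ip wY,T)\le2u\}
\]
therefore have means at most $0.01$. Each is at most $0.1$ with probability at least $0.9$.

Fix $V$ for which all four events hold. The function $f(y)=\min\{u,(2u-\dist(\ip wy,T))_+\}$ takes values in $[0,u]$, is $1$-Lipschitz in $\ip wy$, and satisfies
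\begin{equation}\label{eq:sep}
\textstyle\int f\,d\Delta\ge0.8u .
\end{equation}

\step{Step 3: a direction that the score sees.} Let $\Delta_0=\delta_{y_1}-\delta_{y_0}$, and consider
\[
Q(\lambda,v)=\lambda P^V_\pi+(1-\lambda)\{(1-v)\delta_{y_0}+v\delta_{y_1}\}.
\]
The function $(\lambda,v)\mapsto H''_{Q(\lambda,v)}(\Delta_0,\Delta_0)$ is a polynomial of degree at most $M$ in each variable. By \eqref{eq:bregman} and $B=1$, its absolute value is at least $1$ at some point with $\lambda=0$. By Chebyshev's bound, the supremum of a polynomial of degree $M$ on $[0,1]$ is at most $4^M$ times its supremum on $[\frac14,\frac34]$. So there are $\lambda,v\in[\frac14,\frac34]$ such that $P^*=Q(\lambda,v)$ satisfies
\[
\chi:=|H''_{P^*}(\Delta_0,\Delta_0)|\ge16^{-M}.
\]

Let $G(y)=H''_{P^*}(\Delta_0,\delta_y-P^*)$ and $\bar G=n^{-1}\sum_iG(Y_i)$. Then $|G(y_1)-G(y_0)|=\chi$, and $P^*$ gives mass at least $1/16$ to each of $y_0$ and $y_1$. Condition on which observations lie in $\{y_0,y_1\}$ and on the values of the others. With probability at least $1-C/n$, at least $n/16$ lie in this set. The number equal to $y_1$ is then binomial, with success probability in $[\frac1{16},\frac{15}{16}]$. At most one of its values gives $|n\bar G|<\chi/2$. Hence, with probability at least $1-C/\sqrt n$,
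\begin{equation}\label{eq:noise}
|\bar G|\ge16^{-M}/(2n).
\end{equation}

\step{Step 4: the minimizer.} Let $\theta=e^{-C_3M}/n$ and $Q_\pm=P^*+\lambda\Delta\pm\theta\Delta_0$. The mixtures of $P^*,Q_+,Q_-$ are the laws
\[
Q_{x,z}=P^*+x\lambda\Delta+z\theta\Delta_0\in\mathcal H,\qquad|z|\le x\le1 .
\]
By \eqref{eq:savage}, the derivative of $S(Q,y)$ in a direction $\xi$ is $H''_Q(\xi,\delta_y-Q)$. The form $-H''_Q$ is positive semidefinite on measures of mass zero. So the Cauchy--Schwarz inequality and \eqref{eq:flat} bound the derivative along $\Delta$ by $e^{CM-\tau r/2}$, for all $y$ and all $Q\in\mathcal H$. Move from $P^*$ first along $\Delta_0$ and then along $\Delta$. This gives
\[
\Big|\frac1n\sum_i\{S(Q_{x,z},Y_i)-S(P^*,Y_i)\}-z\theta\bar G\Big|\le e^{CM}\theta^2+e^{CM-\tau r/2},
\]
where $C$ does not depend on $C_2$ or $C_3$. Choose first $C_3$ and then $C_2$ large. On the event \eqref{eq:noise}, the right side is then at most $\theta|\bar G|/10$.

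The vertex with $z=-\sign\bar G$ improves on $P^*$ by at least $0.9\,\theta|\bar G|$. A law with $x<0.8$ improves on it by less. So every minimizer has $x\ge0.8$, and \eqref{eq:sep} gives
\[
\textstyle\int f\,d(\hat Q-P^*)\ge(0.16-\theta)u\ge u/7 .
\]
This proves both $\Wl\ge u/7\ge c/\ell$ and $\mathrm{TV}\ge1/7$.

Finally, under $Q_{x,z}$ the mean of $f/u$ is an affine function of $x$ with slope at least $0.2$, up to an error $\theta\le1/n$. The sample mean of $f/u$ therefore yields $\hat x\in[0,1]$ with $\E|\hat x-x|\le C/\sqrt n$. The estimator $Q_{\hat x,0}$ proves the last claim.

\subsection{Proof of Theorem~\ref{thm:classes}}

We may assume that $n$ is large. Each event below has probability at least $1-C/n$.

\step{Step 1: reduction to orthogonal noise.} The means \eqref{eq:ring}, defined for all real $t$, lie in a plane $E$ and satisfy $\ip{a(t)}{a(t')}=\frac18\cos(t-t')$. Write $Y_i=a(t_i)+\xi_i$ and $v=7/8$. The products $\ip{\xi_i}{\xi_{i'}}$ have means $v\mathbf 1\{i=i'\}$ and variances $O(1/k)$. The projections of the $\xi_i$ onto $E$ have mean square $O(1/k)$. Use Markov's inequality, project onto $E^\perp$, and take the polar decomposition. This gives orthogonal vectors $\tilde\xi_i\in E^\perp$ with
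\[
\|\tilde\xi_i\|^2=v,\qquad\|\xi_i-\tilde\xi_i\|\le Cn^{3/2}/\sqrt k\le Cn^{-8.5}.
\]

Since $|\psi(x)-\psi(x')|\le|x-x'|^{1/2}$, we have $\|\phi(b)-\phi(b')\|^2\le2\|b-b'\|^{1/2}$ on the unit ball, and $\|\phi(P_b)-\phi(b)\|^2\le3k^{-1/4}$ for $b\in[-1,1]^k$. Let $\nu_n$ be the empirical law of the unit vectors $a(t_i)+\tilde\xi_i$, and let $\Lambda(\nu)=\|\int\phi\,d(\nu-\nu_n)\|^2$. By \eqref{eq:embed},
\[
\sqrt2\,\Ln(P_\nu)=\Lambda(\nu)+\text{constant}+O(n^{-2})
\]
uniformly in $\nu$. Moving the atoms of $\nu$ by $O(n^{-8})$ within the unit ball changes $\Lambda$ by $O(n^{-2})$.

Decompose $b=\alpha+\beta$ with $\alpha\in E$ and $\beta\in E^\perp$. By the binomial theorem,
\[
\Lambda(\nu)=\sum_{p+q\ge1}\gamma_{pq}\|T_{pq}(\nu)-T_{pq}(\nu_n)\|^2,\qquad T_{pq}(\nu)=\int\alpha^{\otimes p}\otimes\beta^{\otimes q}\,d\nu,
\]
where $\gamma_{pq}=\gamma_{p+q}\binom{p+q}p$. Put $\lambda_{pq}^2=8^{-p}v^q$, so that $\sum\gamma_{pq}\lambda_{pq}^2=1$.

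For $q\ge2$, view $T_{pq}$ as a matrix by separating its last factor from the others. Then $T_{pq}(\nu_n)$ has $n$ singular values equal to $\lambda_{pq}/n$. If $\nu$ has at most $R$ atoms, $T_{pq}(\nu)$ has rank at most $R$. The Eckart--Young theorem gives
\begin{equation}\label{eq:EY}
\|T_{pq}(\nu)-T_{pq}(\nu_n)\|^2\ge(n-R)\lambda_{pq}^2/n^2,\qquad q\ge2 .
\end{equation}
Let $\Lambda_0$ be the sum of the right sides over $p\ge0$ and $q\ge2$, with weights $\gamma_{pq}$.

\step{Step 2: a fit that nearly attains $\Lambda_0$.} Let $p_0=\lceil\log n\rceil$ and $J=2p_0+1\le R$. For $l=1,\dots,J$, let $u_l=2\pi l/J$ and
\[
f_l(t)=\frac1J\sum_{|j|\le p_0}\cos j(t-u_l).
\]
Every trigonometric polynomial $F$ of degree at most $p_0$ satisfies $F(t)=\sum_lf_l(t)F(u_l)$. With $I=\{R-J+1,\dots,n\}$, define
\[
w_l=\frac1n\sum_{i\in I}f_l(t_i),\qquad m_{ll'}=\frac1n\sum_{i\in I}f_l(t_i)f_{l'}(t_i),\qquad\beta_l=\frac1{nw_l}\sum_{i\in I}f_l(t_i)\tilde\xi_i .
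\]
We have $|f_l|\le1$, $\E f_l(t_i)=1/J$ and $\E f_l(t_i)f_{l'}(t_i)=\mathbf 1\{l=l'\}/J$. Hoeffding's inequality gives $w_l\ge1/(2J)$, $m_{ll}\le2/J$, and $|m_{ll'}|\le J^{-2}$ for $l\ne l'$. Also $\ip{\beta_l}{\beta_{l'}}=v\,m_{ll'}/(nw_lw_{l'})$, so that $\|\beta_l\|^2\le8vJ/n\le v$.

Let $\nu^\circ$ put mass $1/n$ on $a(t_i)+\tilde\xi_i$ for $i\notin I$, and mass $w_l$ on $a(u_l)+\beta_l$ for $l\le J$. It is a law with $R$ atoms. For $q\le1$ and $p\le p_0$, interpolation gives $T_{pq}(\nu^\circ)=T_{pq}(\nu_n)$. The terms with $q\le1$ and $p>p_0$ contribute at most $Cp_08^{-p_0}\le Cn^{-2}$ to $\Lambda(\nu^\circ)$.

For $q\ge2$, write $T_{pq}(\nu^\circ)-T_{pq}(\nu_n)=A-A'$, where $A$ comes from the last $J$ atoms and $A'$ from the observations in $I$. The matrix $A'$ has $n-R+J$ singular values equal to $\lambda_{pq}/n$. The nuclear norm of $A$ is at most $\lambda_{pq}\sum_lm_{ll}/(nw_l)\le4J\lambda_{pq}/n$, and
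\[
\|A\|^2\le\lambda_{pq}^2\sum_{l,l'}\frac{m_{ll'}^2}{n^2w_lw_{l'}}\le\frac{20J\lambda_{pq}^2}{n^2}.
\]
Hence $\|A-A'\|^2\le(n-R+29J)\lambda_{pq}^2/n^2$, and $\Lambda(\nu^\circ)\le\Lambda_0+CJ/n^2$.

It remains to bring the atoms into $[-1,1]^k$. Replacing each $\tilde\xi_i$ by $\xi_i$ moves them by $O(Jn^{-8.5})$, and turns the first $R-J$ into observations. Given the $t_i$, each coordinate of the new $\beta_l$ is at most $3J$ in absolute value. By Hoeffding's inequality it exceeds $\frac12$ in absolute value with probability at most $2e^{-n/(64J)}$. By Markov's inequality, clipping to $[-1,1]^k$ therefore moves these atoms by $O(n^{-8})$. By Step~1, every $\hat Q=P_{\hat\nu}$ as in the theorem satisfies
\begin{equation}\label{eq:nearopt}
\Lambda(\hat\nu)\le\Lambda_0+CJ/n^2 .
\end{equation}

\step{Step 3: almost all classes are light.} Let $\hat\nu$ have weights $\hat w_l$ and atoms $\hat\alpha_l+\hat\beta_l$, $l=1,\dots,R$, adding zero weights if necessary. By \eqref{eq:nearopt}, the terms with $(p,q)=(0,2)$ and $(0,4)$ exceed their lower bounds \eqref{eq:EY} by at most $CJ/n^2$.

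For $q\in\{2,4\}$, view $T_{0q}$ as a positive semidefinite operator on tensors of order $q/2$. The nonzero eigenvalues of $nv^{-q/2}T_{0q}(\hat\nu)$ are those of the $R\times R$ matrix
\[
G^{(q)}_{ll'}=n\sqrt{\hat w_l\hat w_{l'}}\,\big(\ip{\hat\beta_l}{\hat\beta_{l'}}/v\big)^{q/2},
\]
while $nv^{-q/2}T_{0q}(\nu_n)$ is a projection of rank $n$. By the Hoffman--Wielandt inequality, the squared distance between the two operators is at least $\|G^{(q)}-I_R\|_F^2+n-R$. So $\|G^{(q)}-I_R\|_F^2\le CJ$.

Thus, for all but $C_1\log n$ indices $l$, both $G^{(2)}_{ll}$ and $G^{(4)}_{ll}$ lie in $[\frac12,\frac32]$. For these indices, $n\hat w_l=(G^{(2)}_{ll})^2/G^{(4)}_{ll}\le9/2$. This proves the first claim.

\step{Step 4: separation.} Since $R\le n/10$, the classes of weight greater than $5/n$ have total weight at least $\frac12$. Let $w=2a(0)\in[-1,1]^k$, and let $T$ be the set of inner products of $w$ with the means of these classes. We have $\ip w{a(t)}=\frac14\cos t$.

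For $u=c/\log n$ with $c$ small, the set $\{t:\dist(\frac14\cos t,T)\le u\}$ is a union of at most $2C_1\log n$ arcs that cover at most $\frac18$ of the circle. If $R\ge16C_1\log n$, it contains at most a quarter of the true classes. The $1$-Lipschitz function $(u-\dist(\cdot,T))_+$ of $\ip wY$ thus has mean at least $u/2-k^{-1/2}$ under $\hat Q$ and at most $u/4+k^{-1/2}$ under $P^*$. Hence $\Wl(P^*,\hat Q)\ge c/\log n$.

\subsection{Proof of Theorem~\ref{thm:fix}}

By assumption, $\sqrt{J/n}$ and $\sqrt{J/k}$ are at most $\delta^2$. Write $P^*=P_\mu$, and let $a\sim\mu$ be independent of the data.

\step{Step 1: the centers are close to the latent means.} Let $\hat\Sigma$ be the matrix computed from the first sample, and let $\Sigma=\E\,a\otimes a$. The operator $\E\hat\Sigma-\Sigma$ has eigenvalues in $[0,1/k]$, so $\E\|\hat\Sigma-\Sigma\|\le n^{-1/2}+k^{-1/2}$. Compare $\hat\Pi$ with the projection onto the span of the centers of the $N$ balls that carry $\mu$. Since $\hat\Pi$ maximizes $\operatorname{tr}(\Pi\hat\Sigma)$ among projections of rank at most $J$,
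\[
\E\|a-\hat\Pi a\|^2\le\delta^2+2\sqrt J\,\E\|\hat\Sigma-\Sigma\|\le5\delta^2 .
\]

Write the second sample as $a_l+\xi_l$ with $a_l\sim\mu$, and let $a_{l^*}$ be nearest to $a$. Partition the set that carries $\mu$ into $N$ cells of diameter at most $2\delta$. The cell of $a$ contains no $a_l$ with probability at most $N/J\le\delta^2$. So $\E\|a-a_{l^*}\|^2\le8\delta^2$. Also $\E\|\hat\Pi\xi_{l^*}\|^2\le J/k$, because $l^*$ depends only on the latent means. Therefore
\begin{equation}\label{eq:centers}
\E\min_l\|a-z_l\|^2\le C\delta^2 .
\end{equation}

\step{Step 2: the fit matches local moments.} Condition on the first two samples. The kernel \eqref{eq:kappa} is the distance between the unit vectors $\Psi(y)=(y,e_{\iota(y)})/\sqrt2$, where $e_1,\dots,e_J$ are orthonormal. So \eqref{eq:embed} and \eqref{eq:moments} apply to the laws of $\Psi(Y)$. The embedding of $\hat Q$ is at least as close to that of the third sample as the embedding of $P^*$ is. By the triangle inequality, the divergence $\ED_\kappa$ between $P^*$ and $\hat Q$ has mean at most $C/n$.

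Put $\beta=12\sqrt{\ED_\kappa}$, and let $\Delta$ denote the difference of means under $P^*$ and $\hat Q$. The blocks of \eqref{eq:moments} with $r=2$ give
\begin{equation}\label{eq:local}
\|\Delta(Y\otimes Y)\|\le\beta,\qquad\sum_l\|\Delta(Y\mathbf 1\{\iota(Y)=l\})\|\le\sqrt J\beta,\qquad\sum_l|\Delta\mathbf 1\{\iota(Y)=l\}|\le\sqrt J\beta .
\end{equation}

\step{Step 3: coupling.} Now condition on all the data, and write $\hat Q=P_\nu$. For $\rho\in\{\mu,\nu\}$, draw $b\sim\rho$ and $Y\sim P_b$, and let $d(\rho)=\E\|b-z_{\iota(Y)}\|^2$. Since $\|z_l\|\le1$,
\begin{equation}\label{eq:maxnoise}
\E\max_l|\ip{Y-b}{z_l}|\le\sqrt{J/k}\le\delta^2 .
\end{equation}
The index $\iota(Y)$ minimizes $\|z_l\|^2-2\ip Y{z_l}$. Hence $d(\mu)\le\int\min_l\|a-z_l\|^2\,\mu(da)+4\delta^2$.

Let $\Pi$ be the projection onto the span of the centers of the $2N$ balls that carry $\mu$ and $\nu$. Under either law, $\E\|\Pi Y\|^2$ is within $\delta^2+2N/k$ of $\E\|b\|^2$. Together with \eqref{eq:maxnoise}, this shows that $d(\rho)$ is within $C\delta^2$ of
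\[
\E\big\{\|\Pi Y\|^2-2\ip Y{z_{\iota(Y)}}+\|z_{\iota(Y)}\|^2\big\}.
\]
By \eqref{eq:local}, the values of this expression under $P^*$ and $\hat Q$ differ by at most $5\sqrt J\beta$. So $d(\nu)\le d(\mu)+C\delta^2+5\sqrt J\beta$.

By \eqref{eq:local} again, the two pairs $(b,Y)$ can be coupled so that their labels $\iota(Y)$ differ with probability at most $\sqrt J\beta$. With \eqref{eq:order}, this gives
\[
W(P^*,\hat Q)^2\le3\big\{d(\mu)+d(\nu)+4\sqrt J\beta\big\}\le C\big\{d(\mu)+\delta^2+\sqrt J\beta\big\}.
\]
Take expectations over the data. By \eqref{eq:centers} and $\E\sqrt J\beta\le C\sqrt{J/n}\le C\delta^2$, the right side has mean at most $C\delta^2$, which proves Theorem~\ref{thm:fix}.

\end{document}
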